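\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The order of the clique number of random geometric graphs in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the expected clique number of the random geometric graph on the $d$-dimensional unit ball or unit sphere up to an absolute constant factor. The result holds for every dimension $d\ge2$, every expected number $n\ge1$ of uniform Poisson points and every connection distance. For the sphere with fixed edge probability it gives a closed formula for the order when $d\le\log^2n$, and the order $\log n$ for larger $d$. This fills the gap between low and high dimensions in the work of Devroye, Gy\"orgy, Lugosi and Udina. For $d=o(\log n)$ we also find the leading constant. For the ball with connection distance $1/d$ and $a^{d/2}$ expected neighbours per interior point, there is a phase transition at $a=2$ as $d\to\infty$. The clique number has order $\log d$ for fixed $a<2$, order $\sqrt d\log d/\sqrt{\log\log d}$ for $a=2$, and order $d^{1/(2a-2)}(a^2/(4a-4))^{d/2}$ for fixed $a>2$.
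\end{abstract}

\section{Introduction and main results}

Let $d\ge2$, $n\in[1,\infty)$ and $\delta\in(0,2)$, and let $W$ be the unit ball $\BB^d\subset\RR^d$ or the unit sphere $\Sp^d\subset\RR^{d+1}$. Consider a Poisson point process $\eta$ whose intensity measure $\mu$ is $n$ times the uniform distribution on $W$. The random geometric graph has vertex set $\eta$ and an edge between any two points at Euclidean distance at most $\delta$. Its clique number $\omega$ is the largest number of points of $\eta$ in a set of diameter at most $\delta$.

For fixed $d$ the clique number is well understood, see \cite[Chapter 6]{Pen03} and \cite{Mul08,Nag25}. For $d\to\infty$, Grygierek and Th\"ale \cite{GT16} and Grygierek \cite{Gry19a} described the phases of the number of edges. Cliques of a fixed size were counted in \cite{Gry19b,BHRW23} for the $\ell_\infty$-distance. Here we ask how large the Euclidean cliques become.

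The closest earlier work is that of Devroye, Gy\"orgy, Lugosi and Udina \cite{DGLU11} on the sphere. For edge probability $1/2$, the clique number is $n^{1-o(1)}$ if $d=o(\log n)$. It is at most polylogarithmic once $d$ is a large multiple of $\log^2n$, and it is close to the Erd\H{o}s--R\'enyi value if $d\gg\log^3n$. Arias-Castro, Bubeck and Lugosi \cite{ABL15} added a lower bound of the form $c\exp(c\log^2n/d)$ for $d\ge C\log n$. These bounds do not determine the exponent of $\omega$ when $d$ is proportional to $\log n$. Cliques in related high-dimensional models are studied in \cite{AB20,FGKS24}, and the range $d\asymp\log^2n$ is the one used for the Ramsey lower bound of \cite{MSX25}.

\subsection{A formula for all dimensions and densities}

For $\rho\in(0,1]$ let $D_\rho$ be the ball $\{x:|x|\le\rho\}$ if $W=\BB^d$, and the cap $\{x:x_{d+1}\ge\sqrt{1-\rho^2}\}$ if $W=\Sp^d$. In both cases $D_\rho$ is bounded by a $(d-1)$-sphere of radius $\rho$. Let $\sigma$ be the uniform distribution on $\Sp^{d-1}$ and put
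\[
\tau:=1-\frac{\delta^2}{2},\qquad t_0:=\max\{0,-\tau\},\qquad v:=\max\Big\{0,\frac{2}{\delta^2}-1\Big\}.
\]
For $t\ge-\tau$ define
\[
\rho(t):=\frac{\delta}{\sqrt{2(1+t)}},\qquad u(t):=\mu(D_{\rho(t)}),
\]
and for real $t$ let $\Psi(t):=\sigma(\{\theta:\theta_1>t\})$. Two independent uniform points on the boundary of $D_{\rho(t)}$ are non-adjacent with probability $\Psi(t)$. The set $D_{\rho(1)}$ has diameter $\delta$. The radius $\rho(0)=\delta/\sqrt2$ is the limiting circumradius in Jung's theorem. For real $k>0$ set
\[
m(k):=\max_{t_0\le t\le1}u(t)\,e^{-k\Psi(t)}.
\]
Let $K_1$ be the supremum of all real $k\ge1$ with
\begin{equation}\label{eq:K}
\Big(\frac{m(k)}{k}\Big)^{k}\max\{1,kv\}^{d/2}\ge1,
\end{equation}
where $K_1:=1$ if there is no such $k$. Finally, with $\tau_+=\max\{\tau,0\}$, let
\[
K_0:=\frac{\min\{\log n,d\}}{1+d\tau_+^2}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C\in(0,\infty)$ such that, for both choices of $W$ and all $d\ge2$, $n\ge1$ and $\delta\in(0,2)$,
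\[
c\,(K_0+K_1)\le\E\omega\le C\,(K_0+K_1).
\]
\end{theorem}

The first factor in \eqref{eq:K} counts, roughly, the $k$-cliques in one optimally chosen ball as if the edges inside it were independent. The second factor counts the essentially different positions of that ball. For $\log n\le d$ and $0\le\tau\le1/2$, the term $K_0$ has the Erd\H{o}s--R\'enyi order $\log n/\log(1/p)$, where $p$ is the edge probability on the sphere.

\begin{remark}
One always has $\V\omega\le\E\omega$, see \eqref{eq:conc}. Hence $\omega/\E\omega\to1$ in probability whenever $K_0+K_1\to\infty$. The results also apply to the clique number $\omega_n$ of exactly $n$ independent uniform points. Indeed, $\E\omega_j$ is non-decreasing and, by passing to a random subset, $\E\omega_j/j$ is non-increasing. So $\E\omega/\E\omega_n$ lies between $\E\min\{1,\eta(W)/n\}$ and $\E\max\{1,\eta(W)/n\}$.
\end{remark}

\subsection{The sphere with fixed edge probability}

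In the setting of \cite{DGLU11} the formula can be evaluated. The relevant parameter is
\[
a:=\delta^2n^{2/d}.
\]
We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

\begin{theorem}\label{thm:sphere}
Fix $p\in(0,1)$, let $W=\Sp^d$, and choose $\delta$ so that two independent uniform points are adjacent with probability $p$. The following holds for all sufficiently large $n$, with constants depending only on $p$.
\begin{enumerate}[(a)]
\item If $2\le d\le\log^2n$, then
\[
\E\omega\asymp\Omega:=u(1)\,d^{\frac1{a-1}}\Big(1-\frac1a\Big)^{-d/2}\asymp d^{\frac1{a-1}-\frac12}\Big(\frac{a^2}{4(a-1)}\Big)^{d/2}.
\]
\item If $d\ge\log^2n$, then $\E\omega\asymp\log n$.
\item If $n\to\infty$ and $2\le d=o(\log n)$, then $\omega/\Omega\to1$ in probability.
\end{enumerate}
\end{theorem}

In particular, with high probability,
\[
\omega=n^{2-\frac\gamma2\log(2e^{2/\gamma}-1)+o(1)}\qquad\text{if }\frac{d}{\log n}\to\gamma\in(0,\infty),
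\]
and $\log\omega\sim2\log^2n/d$ if $\log n\ll d\ll\log^2n/\log\log n$. Recall that $u(1)$ is the expected number of points in a cap of diameter $\delta$, the extremal set of the isodiametric inequality. For fixed $p$ and $n\to\infty$, the theorem shows that $\omega/u(1)\to1$ in probability if and only if $n^{2/d}/d\to\infty$. Outside the range of (c) we do not identify the leading constant.

\subsection{A phase transition in the high-dimensional Euclidean model}

Now let $\eta$ be a stationary Poisson process of intensity $\lambda_d$, restricted to $\BB^d$, and take $\delta=1/d$ as in \cite{GT16,Gry19a}. If $\kappa_d$ is the volume of $\BB^d$, then $a^{d/2}=\kappa_d\lambda_d\delta^d$ is the expected degree of a point away from the boundary.

\begin{theorem}\label{thm:ball}
Let $W=\BB^d$, $\delta=1/d$ and $\kappa_d\lambda_d\delta^d=a^{d/2}$ with $a\in(0,\infty)$ fixed. For large $d$, with constants depending only on $a$,
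\[
\E\omega\asymp
\begin{cases}
\log d,&a<2,\\[3pt]
\dfrac{\sqrt d\,\log d}{\sqrt{\log\log d}},&a=2,\\[9pt]
d^{\frac1{2(a-1)}}\Big(\dfrac{a^2}{4(a-1)}\Big)^{d/2},&a>2.
\end{cases}
\]
\end{theorem}

Thus for $2<a<4$ there are exponentially large cliques, although a given set of diameter $\delta$ contains on average at most $(a/4)^{d/2}\to0$ points.

\medskip

Section \ref{sec:prelim} collects estimates for caps and the results we quote. Section \ref{sec:general} proves a general bound for clique counts. It combines a rearrangement inequality with a continuous form of the Kleitman--Winston method \cite{KW82,Sam15}. Section \ref{sec:main} contains the proof of Theorem \ref{thm:main}. The lower bound there uses Frieze's idea \cite{Fri90} of upgrading a weak second moment estimate by concentration. Theorems \ref{thm:sphere} and \ref{thm:ball} are proved in Section \ref{sec:cor}.

\section{Preliminaries}\label{sec:prelim}

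The letters $c,C$ denote positive constants that may change from line to line, while numbered constants are fixed. All of them are absolute until Section \ref{sec:cor}. We write $\log_+x=\log\max\{1,x\}$, and $B(x,r)$ for a closed ball of the ambient Euclidean space. For $t\in[0,1]$ put
\[
s(t):=t+d^{-1/2}\in[d^{-1/2},2].
\]

\subsection{Balls and caps}

Let $P(\rho):=1$ if $W=\BB^d$, and $P(\rho):=1+\sqrt{d(1-\rho^2)}$ if $W=\Sp^d$.

\begin{lemma}\label{lem:caps}
\begin{enumerate}[(a)]
\item For $0\le t<1$ the quotient $\Psi(t)/(1-t^2)^{(d-1)/2}$ is decreasing and of order $1/(s(t)\sqrt d)$. In particular
\[
\Psi(t)\le\tfrac12(1-t^2)^{d/4}\le\tfrac12e^{-dt^2/4}\qquad\text{and}\qquad s(t)^2d\le C\Psi(t)^{-1/2}.
\]
\item For $0\le t'\le t\le1$ we have $\Psi(t')\ge c\,\Psi(t)\exp(s(t)d(t-t')/8)$.
\item We have $\mu(D_\rho)\asymp n\rho^d/P(\rho)$, and for $\rho'\le\rho$,
\[
(\rho/\rho')^d\le\mu(D_\rho)/\mu(D_{\rho'})\le C(\rho/\rho')^{2d}.
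\]
In particular $u(t')\le Cu(t)e^{d(t-t')}$ for $t_0\le t'\le t$.
\item Let $t,t'\ge t_0$, $s=s(t)\le1/20$ and $|t-t'|\le9/(sd)$. Then $\Psi(t')\asymp\Psi(t)$ and $|\log(u(t')/u(t))|\ge d|t-t'|/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $\theta_1$ is proportional to $(1-x^2)^{(d-3)/2}$. Substituting $1-x^2=(1-t^2)y$ gives
\begin{equation}\label{eq:Psi}
\Psi(t)=c_d(1-t^2)^{\frac{d-1}2}\int_0^1\frac{y^{(d-3)/2}}{\sqrt{1-y+t^2y}}\,dy,\qquad c_d\asymp\sqrt d.
\end{equation}
The integral decreases in $t$. It is at most $C\min\{1/(dt),d^{-1/2}\}$, because $1-y+t^2y\ge\max\{t^2,1-y\}$. The range $y\ge1-1/d$ contributes at least $c/(ds(t))$. This proves (a).

By (a), $\Psi(t')\ge\Psi(t)e^{dt(t-t')/4}$ for $0\le t'\le t$. Either $t\ge s(t)/2$ or $s(t)d(t-t')\le2$, so (b) follows.

Part (c) is clear for the ball. For the sphere, (a) in dimension $d+1$ gives the first two estimates. The upper bound for the ratio follows from
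\[
P(\rho')/P(\rho)\le1+\sqrt{d(\rho^2-\rho'^2)}\le1+\sqrt{2d\log(\rho/\rho')}\le C(\rho/\rho')^d.
\]
In (d) we have $1/(sd)\le d^{-1/2}\le s$. Hence $t,t'\le1/2$, $s(t')\asymp s$ and $d|t^2-t'^2|\le C$. Now apply (a) and (c).
\end{proof}

For $x\in D_1$ write the vector of the first $d$ coordinates as $\bar x=|\bar x|\theta(x)$. If $x$ is uniform in $D_\rho$, then $\theta(x)$ has law $\sigma$ and is independent of $|\bar x|$. For $x,y\in D_1$ we have
\begin{align}
t\ge-\tau,\quad|\bar x|,|\bar y|\ge\rho(t),\quad\ip{\theta(x)}{\theta(y)}<-t&\quad\Longrightarrow\quad|x-y|>\delta,\label{eq:far}\\
t\ge t_0,\quad|\bar x|,|\bar y|\le\rho(t),\quad\ip{\theta(x)}{\theta(y)}\ge-t&\quad\Longrightarrow\quad|x-y|\le\delta.\label{eq:near}
\end{align}
The first implication holds because $|x-y|^2\ge2|\bar x||\bar y|(1-\ip{\theta(x)}{\theta(y)})$. For the second, with $\rho=\rho(t)$, note that $|x-y|^2\le2\rho^2(1+t)$ in the ball and $\ip xy\ge1-\rho^2-\rho^2t=\tau$ on the sphere.

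\subsection{Rearrangement, comparison and concentration}

Besides the multivariate Mecke formula \cite[Chapter 4]{LP18}, we use three known results.

\emph{Rearrangement.} Let $A,A'$ be subsets of finite measure of a Euclidean space or of a sphere, and let $r>0$. The measure of $\{(x,y)\in A\times A':|x-y|\le r\}$ does not decrease if $A$ and $A'$ are replaced by concentric balls, respectively caps, of the same measures. This is Riesz's inequality \cite[Theorem 3.7]{LL01} and its spherical version \cite{BT76}.

\emph{Slepian's inequality} \cite{Sle62}. If $G_1,\dots,G_j$ are jointly Gaussian standard variables with non-negative correlations, then $\PP(\min_iG_i\ge x)\ge\PP(G_1\ge x)^j$.

\emph{Concentration.} Being a clique is a hereditary property. The clique number of independent points is therefore a configuration function in the sense of \cite{BLM00}, and by that paper it satisfies $\log\E e^{z\omega}\le(e^z-1)\E\omega$ for all real $z$. Apply this to $N$ uniform points, each retained with probability $n/N$, and let $N\to\infty$. We obtain the same inequality for $\eta$, and consequently
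\begin{equation}\label{eq:conc}
\V\omega\le\E\omega,\qquad\PP(\omega\ge k)\le(e\,\E\omega/k)^k\quad(k\ge1).
\end{equation}

\section{A general bound for clique counts}\label{sec:general}

For $0<w\le n$ let $q(w)$ be the probability that two independent uniform points of the centred ball, or cap, of $\mu$-measure $w$ are non-adjacent. Let $N_k(A)$ be the expected number of $k$-cliques in $\eta\cap A$, and put
\[
Z_k(w):=\sup\{N_k(A):A\subset W,\ \mu(A)\le w\},\qquad Z_0:=1.
\]

\begin{lemma}\label{lem:rec}
For $k\ge1$ and $0<w\le n$,
\begin{equation}\label{eq:rec}
Z_k(w)\le\int_0^wZ_{k-1}\big(y-yq(y)\big)\,dy.
\end{equation}
If $g$ is non-decreasing and $0\le g(y)\le yq(y)$ on $(0,w]$, then for every $z>0$,
\begin{equation}\label{eq:gen}
\sum_{k\ge0}z^kZ_k(w)\le e^{F(w)},\qquad F(w):=\int_0^w\frac{\log(1+zg(y))}{g(y)}\,dy,
\end{equation}
where the integrand is $z$ when $g(y)=0$.
\end{lemma}

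\begin{proof}
For $A'\subset A$, Mecke's formula gives
\begin{equation}\label{eq:remove}
N_k(A)\le N_k(A\setminus A')+\int_{A'}N_{k-1}(A\cap B(x,\delta))\,\mu(dx).
\end{equation}
Hence $Z_k$ is Lipschitz continuous. Let $\mu(A)=y$ and $\varepsilon>0$. By rearrangement, the average of $\mu(A\cap B(x,\delta))$ over $x\in A$ is at most $y-yq(y)$. By Markov's inequality, $\mu(A\cap B(x,\delta))\le y-yq(y)+\varepsilon$ on a subset of $A$ of measure at least $\varepsilon y/(y+\varepsilon)$. Choose $A'$ of measure $h$ inside this subset. For all small $h$ we get
\[
Z_k(y)\le Z_k(y-h)+hZ_{k-1}(y-yq(y)+\varepsilon).
\]
Letting $h\to0$ and then $\varepsilon\to0$ bounds $Z_k'$ almost everywhere and proves \eqref{eq:rec}.

The integrand $\varphi$ in \eqref{eq:gen} is non-increasing, so $F(y-g(y))\le F(y)-\log(1+zg(y))$. Also $z/(1+zg)\le\varphi$. Suppose that $\sum_{j<k}z^jZ_j\le e^F$ on $[0,w]$. Then for $x\le w$,
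\[
\sum_{j\le k}z^jZ_j(x)\le1+z\int_0^xe^{F(y-g(y))}\,dy\le1+\int_0^x\varphi(y)e^{F(y)}\,dy=e^{F(x)}.
\]
Induction on $k$ completes the proof.
\end{proof}

To apply the lemma we need lower bounds for $q$. By \eqref{eq:far}, for $t\ge-\tau$,
\begin{equation}\label{eq:q}
q(w)\ge\Big(\frac{(\min\{w,\mu(D_1)\}-u(t))_+}{w}\Big)^2\Psi(t).
\end{equation}
Since $\mu(D_1)\ge n/2$, this gives $q(w)\ge\Psi(t)/16$ whenever $u(t)\le w/4$.

\begin{lemma}\label{lem:q}
There is a constant $C_0\ge1$ such that for $t\in[t_0,1)$, $s=s(t)$ and $C_0u(t)e^{-2/s}\le w\le n$,
\[
q(w)\ge c\,\Psi(t)\Big(\frac{\min\{w,u(t_0)\}}{u(t)}\Big)^{s/8}.
\]
\end{lemma}

\begin{proof}
If $w\ge4u(t)$, choose $t'\in[t_0,t]$ with $u(t')=\min\{w/4,u(t_0)\}$. Then $q(w)\ge\Psi(t')/16$, and Lemma \ref{lem:caps}(b),(c) give the claim.

If $w<4u(t)$, the choice $C_0=4e^{40}$ forces $s\le1/20$. For $t'=t+9/(sd)$, Lemma \ref{lem:caps}(d) gives $u(t')\le u(t)e^{-3/s}\le w/4$ and $\Psi(t')\ge c\Psi(t)$. The claim follows again.
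\end{proof}

When $\tau>0$, sets much larger than $D_{\rho(0)}$ have small edge density, and \eqref{eq:rec} shrinks them quickly. In this case we write
\[
U:=u(0),\qquad V(x):=u(e^{-x}-1)\quad\text{for }x\le x_0:=\log(1+v).
\]
Then $V(x_0)=\mu(D_1)$, and by Lemma \ref{lem:caps}(c),
\begin{equation}\label{eq:V}
e^{d(x-x')/2}\le V(x)/V(x')\le Ce^{d(x-x')}\qquad(x'\le x).
\end{equation}
For $0<x\le x_0$ put $x'=\min\{x,1\}/2$. Applying \eqref{eq:q} with $t=e^{-x'}-1$ yields
\begin{equation}\label{eq:sparse}
1-q(V(x))\le2\frac{V(x')}{V(x)}+\Psi(1-e^{-x'})\le3\exp\big(-d\min\{x,1\}^2/36\big).
\end{equation}

\begin{lemma}\label{lem:first}
Let $\tau>0$. There are numbers $w_j\le\mu(D_1)$ such that for $1\le j\le k$,
\[
N_k(D_1)\le U^j\exp\big(Cd\log(1+jv)+Cj\sqrt d\big)\,Z_{k-j}(w_j).
\]
Moreover, $w_J\le Ue^{C\sqrt d}$ for some integer $1\le J\le C\sqrt d$.
\end{lemma}

\begin{proof}
Put $c_1=1/288$ and $x_*=C_1/\sqrt d$, with $C_1$ large. We claim that for $x_*\le x\le\min\{x_0,1\}$,
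\begin{equation}\label{eq:step}
Z_k(V(x))\le V(x)\,Z_{k-1}(V(x-c_1x^2)).
\end{equation}
By \eqref{eq:rec}, it suffices that $y-yq(y)\le V(x-c_1x^2)$ for all $y\le V(x)$. This is trivial for $y\le V(x/2)$. For larger $y$, \eqref{eq:sparse} bounds the left-hand side by $3V(x)e^{-dx^2/144}$, and \eqref{eq:V} gives the claim.

Let $x_1=\min\{x_0,\log2\}$. For every $y\in D_1$ we have $\mu(D_1\cap B(y,\delta))\le V(x_1)$, since $V(\log2)=\mu(D_\delta)$ when $\delta<1$. So $N_k(D_1)\le V(x_0)Z_{k-1}(V(x_1))$ by \eqref{eq:remove}. For $i\ge1$ put
\[
x_i=\big(1/x_1+c_1(i-1)\big)^{-1},\qquad w_i=V\big(\min\{x_1,\max\{x_i,x_*\}\}\big).
\]
Then $Z_k(w_i)\le w_iZ_{k-1}(w_{i+1})$ for all $k\ge1$. For $x_i>x_*$ this follows from \eqref{eq:step} and $x_{i+1}\ge x_i-c_1x_i^2$. Otherwise $w_{i+1}=w_i$, and it follows from \eqref{eq:rec}.

Iterate this inequality and use \eqref{eq:V} together with $\sum_{i=0}^{j-1}x_i\le C\log(1+jv)$. This proves the first assertion. For the second, let $J$ be the first index $i\ge1$ with $x_i\le x_*$.
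\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{The upper bound}

Let $\ell=M_1(K_0+K_1)$ and $k=\lceil M_2\ell\rceil$. We use three large absolute constants $C_2,M_1,M_2$, chosen in this order. We shall prove that
\begin{equation}\label{eq:goal}
N_k(D_1)\le e^{Ck}.
\end{equation}
This suffices. Let $\omega'$ be the clique number of $\eta\cap D_1$. Since $(\omega'/k)^k\le1+\binom{\omega'}k$, Jensen's inequality and \eqref{eq:goal} give $\E\omega'\le Ck$. Moreover $\E\omega\le2\E\omega'$, since $D_1$ is the whole ball or a hemisphere.

As $\ell>K_1$, condition \eqref{eq:K} fails at $\ell$, that is,
\begin{equation}\label{eq:viol}
\log\frac{\ell}{m(\ell)}>\frac d{2\ell}\log_+(\ell v).
\end{equation}

\emph{Case 1: $\tau\le0$ or $\ell\ge2\sqrt d$.} Let $t\in[t_0,1)$ be minimal with $\ell s(t)\Psi(t)\le1$. Write $s=s(t)$, $u=u(t)$ and $\Lambda=\ell\Psi(t)\le1/s$. Then $\Lambda=1/s$, unless $\tau\le0$ and $t=t_0$. Put $z=\ell e^{2\Lambda}/u$. From $m(\ell)\ge ue^{-\Lambda}$ and \eqref{eq:viol} we get
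\begin{equation}\label{eq:z}
\log z\ge\Lambda+\frac d{2\ell}\log_+(\ell v).
\end{equation}
Let $w_*=\mu(D_1)=u(t_0)$ if $\tau\le0$, and let $w_*=w_J$ from Lemma \ref{lem:first} if $\tau>0$. Then
\[
q(w)\ge c\,\Psi(t)(w/u)^{cs}\qquad\text{for }C_0ue^{-2\Lambda}\le w\le w_*.
\]
For $w\le u(t_0)$ this follows from Lemma \ref{lem:q}. The remaining values satisfy $U<w\le Ue^{C\sqrt d}$. If $t\ge d^{-1/2}$, then $U/u\ge e^{\sqrt d/4}$ and hence $w/u\le(U/u)^C$. If $t<d^{-1/2}$, then $(w/U)^s\le C$. In either case Lemma \ref{lem:q} again gives the bound.

Apply \eqref{eq:gen} with $g(w)=c\Psi(t)w(w/u)^{cs}\one\{w\ge C_0ue^{-2\Lambda}\}$, where we may assume $c\le1/2$. For $w=ue^y$ we have $\log(1+zg(w))\le3\Lambda+2y_+$. Therefore
\[
F(w_*)\le C_0\ell+\frac{C\ell}\Lambda\int_{-2\Lambda}^{\log_+(w_*/u)}(\Lambda+y_+)e^{-csy}\,dy\le C\ell(1+\Lambda).
\]
In the last step we used that either $\Lambda=1/s$ or the upper limit of integration is zero. Thus $Z_j(w_*)\le e^{C\ell(1+\Lambda)}z^{-j}$ for all $j$. If $\tau\le0$, then \eqref{eq:goal} follows from \eqref{eq:z} for large $M_2$.

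If $\tau>0$, then $J\le C\ell\le k$, and Lemma \ref{lem:first} gives
\[
\log N_k(D_1)\le J\log(Uz)+Cd+Cd\log_+(\ell v)+C\ell(1+\Lambda)-k\log z.
\]
Here $\log(Uz)=\log\ell+2/s+\log(U/u)\le2\sqrt\ell+Csd$. By Lemma \ref{lem:caps}(a),
\[
\ell\Lambda=\frac1{s^2\Psi(t)}\ge cs^2d^2\ge csd^{3/2}\ge cd,
\]
and also $\ell\Lambda\ge\ell/2$. Hence $J\log(Uz)+Cd\le C\ell\Lambda$. Now \eqref{eq:z} gives \eqref{eq:goal} for large $M_2$.

\emph{Case 2: $\tau>0$, $\ell<2\sqrt d$ and $\ell v\ge C_2$.} Since $m(\ell)\ge Ue^{-\ell/2}$, \eqref{eq:viol} gives $\log U\le3\sqrt d-\frac d{2\ell}\log(\ell v)$. Lemma \ref{lem:first} with $j=k$ yields
\[
\log N_k(D_1)\le Ck\sqrt d+Cd\log(1+kv)-\frac{kd}{2\ell}\log(\ell v).
\]
As $\sqrt d\le2d/\ell$, the first term is at most $\frac{kd}{4\ell}\log(\ell v)$ if $C_2$ is large. The second term obeys the same bound if $M_2$ is large. So $N_k(D_1)\le1$.

\emph{Case 3: $\tau>0$, $\ell<2\sqrt d$ and $\ell v<C_2$.} Here $d>M_1^2/4$ is large. Put $\bar\tau=\tau+d^{-1/2}\le2$. Since $\tau\le v$, we have $\ell\bar\tau\le C_2+2$. From $\ell\ge M_1K_0$ we obtain, for large $M_1$,
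\[
\min\{\log n,d\}\le\ell d\bar\tau^2/M_1\le d\bar\tau/16.
\]
In particular the minimum equals $\log n$. We claim that
\[
1-q(w)\le e^{-cd\bar\tau^2}\qquad\text{for }1/n\le w\le\mu(D_1).
\]
Write $w=V(x)$. By \eqref{eq:V}, $x\ge x_0-4(\log n)/d\ge\tau-\bar\tau/4$. If $\tau\sqrt d$ exceeds a large constant, then $x\ge\tau/2$ and the claim follows from \eqref{eq:sparse}. Otherwise $d\bar\tau^2\le C$ and $x\ge-d^{-1/2}/4$. Then $u(d^{-1/2})\le w/4$, so $q(w)\ge\Psi(d^{-1/2})/16\ge c$. This proves the claim.

Iterating \eqref{eq:rec} now gives
\[
N_k(D_1)\le\prod_{i=0}^{k-1}\max\big\{1/n,\ ne^{-cid\bar\tau^2}\big\}.
\]
Every factor is at most $n$, and at most $1+C\log n/(d\bar\tau^2)\le C\ell$ factors exceed $1/n$. So $N_k(D_1)\le1$ for large $M_2$. This completes the proof of the upper bound.

\subsection{The lower bound}

We construct random cliques with bounded densities and feed them into a second moment estimate.

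\begin{lemma}\label{lem:second}
Let $\zeta$ be a random parameter and $\zeta'$ an independent copy of it. Suppose that, given $\zeta$, there is a random $k$-tuple of pairwise adjacent points of a set $A_\zeta\subset W$. Suppose further that each of these points, given $\zeta$ and its predecessors, has a density at most $\beta$ with respect to $\mu$. If
\[
\E\big(1+k\beta^2\mu(A_\zeta\cap A_{\zeta'})\big)^k\le M^k,
\]
then $\E\omega\ge k/(eM)$.
\end{lemma}

\begin{proof}
Let $f_\zeta$ be the density of the tuple and $f$ its average over $\zeta$. Let $Y$ be the sum of $f$ over all $k$-tuples of distinct points of $\eta$. Then $\E Y=1$, and $Y>0$ implies $\omega\ge k$.

By successive conditioning, every $j$-point marginal of $f_\zeta$ is at most $\beta^j$ and vanishes outside $A_\zeta^j$. Two tuples can share exactly $j$ points in $\binom kj^2j!\le\binom kjk^j$ ways. Mecke's formula therefore gives
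\[
\E Y^2\le\E\sum_{j=0}^k\binom kj\big(k\beta^2\mu(A_\zeta\cap A_{\zeta'})\big)^j\le M^k.
\]
Thus $\PP(\omega\ge k)\ge M^{-k}$, and the claim follows from \eqref{eq:conc}.
\end{proof}

\begin{lemma}\label{lem:greedy}
There are constants $c_2,C_3$ with the following property. Let $t\in[0,1]$, let $k\ge1$ be an integer with $ks(t)\Psi(t)\le c_2$, and let $H\subset\Sp^{d-1}$ be a closed hemisphere. Then there are random points $\theta_1,\dots,\theta_k\in H$ with pairwise inner products at least $-t$, each having a $\sigma$-density at most $4e^{C_3k\Psi(t)}$ given its predecessors.
\end{lemma}

\begin{proof}
Write $s=s(t)$. We first show that there are constants $\varepsilon_0\le1/20$ and $C_4$ such that
\begin{equation}\label{eq:sse}
\PP(\ip\theta{\theta'}<-t)\le C_4\Psi(t)
\end{equation}
whenever $s\le\varepsilon_0$ and $\theta,\theta'$ are independent and uniform in a set $A$ with $\sigma(A)\ge e^{-1/s}$.

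By rearrangement, applied to $A$ and $-A$, it is enough to bound $\PP(\ip\theta{\theta'}>t)$ when $A$ is a cap. Let $h,h'$ be the coordinates of $\theta,\theta'$ along its axis. Then $\ip\theta{\theta'}\le(h^2+h'^2)/2+\xi_+$, where $\xi$ is independent of $h,h'$ and is distributed as a coordinate of a uniform point of $\Sp^{d-2}$. For $s\le1/20$, Lemma \ref{lem:caps}(a) gives
\[
\PP(\xi_+>t-x)\le C\Psi(t)e^{C_5sdx}
\]
for $0\le x\le t$. The case $x=t$ shows that this extends to all $x\ge0$. Comparison with a standard Gaussian variable gives $\int e^{dh^2/4}\,d\sigma\le\sqrt2$. So if $2C_5s\le1$, Jensen's inequality yields
\[
\E e^{C_5sdh^2/2}\le(\sqrt2\,e^{1/s})^{2C_5s}\le C.
\]
Taking $x=(h^2+h'^2)/2$ proves \eqref{eq:sse}.

Put $c_2=\min\{\varepsilon_0/4,1/(8C_4)\}$. Given $\theta_1,\dots,\theta_i$, let $A_i$ be the set of $\theta\in H$ with $\ip\theta{\theta_j}\ge-t$ for all $j\le i$.

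If $s>\varepsilon_0$, then $\sigma(A_i)\ge1/2-k\Psi(t)\ge1/4$, and we choose $\theta_{i+1}$ uniformly in $A_i$.

If $s\le\varepsilon_0$ and $\Psi(t)\ge1/(4C_4)$, choose $\theta_{i+1}$ uniformly among the points of $H$ that have non-negative inner products with $\theta_1,\dots,\theta_i$. Slepian's inequality, applied to these points and the pole of $H$, shows that this set has measure at least $2^{-i-1}\ge e^{-4C_4k\Psi(t)}$.

In the remaining case, choose $\theta_{i+1}$ uniformly among the points of $A_i$ for which $\sigma(A_{i+1})\ge(1-2C_4\Psi(t))\sigma(A_i)$. By \eqref{eq:sse} and Markov's inequality, they make up at least half of $A_i$ as long as $\sigma(A_i)\ge e^{-1/s}$. This condition persists, since inductively
\[
\sigma(A_i)\ge\tfrac12e^{-4C_4k\Psi(t)}\ge\tfrac12e^{-1/(2s)}\ge e^{-1/s}.
\]
In all cases the lemma holds with $C_3=4C_4$.
\end{proof}

As $\E\omega\ge1-e^{-1}$, it remains to prove $\E\omega\ge cK_i$ when $K_i$ exceeds a large constant. Below, $\varepsilon$ is a small absolute constant.

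\medskip

\emph{Proof of $\E\omega\ge cK_1$.} Let $\ell\ge K_1/2$ satisfy \eqref{eq:K}, and let $t_1$ attain the maximum in $m(\ell)$. Put $k=\lfloor\varepsilon\ell\rfloor$, and let $t\in[t_1,1]$ be minimal with $ks(t)\Psi(t)\le c_2$. Then
\begin{equation}\label{eq:shift}
u(t)e^{-2C_3k\Psi(t)}\ge c\,m(\ell),
\end{equation}
with $c$ independent of $\varepsilon$. For $t=t_1$ this is clear. Otherwise $k\Psi(t)=c_2/s$, where $s=s(t)$, and Lemma \ref{lem:caps}(b) gives
\[
\ell\Psi(t_1)\ge\frac c{\varepsilon s}\Big(1+\frac{sd(t-t_1)}8\Big)\ge2C_3k\Psi(t)+d(t-t_1).
\]
Now \eqref{eq:shift} follows from Lemma \ref{lem:caps}(c).

Put $\rho=\rho(t)$ and $r=\sqrt{1-\rho^2}$, and let $\zeta$ be a uniform unit vector of the ambient space. On the sphere, let $A_\zeta$ be the copy of $D_\rho$ with pole $\zeta$. In the ball, let
\[
A_\zeta=r\zeta+\{x\in D_\rho:\ip x\zeta\le0\}\subset\BB^d.
\]
Sample $k$ points of $A_\zeta$ as follows. Take the directions from Lemma \ref{lem:greedy}, and take independent radii distributed as for a uniform point of $D_\rho$. By \eqref{eq:near} the points form a clique. Their conditional densities are at most $\beta=4e^{C_3k\Psi(t)}/u(t)$. With $X=\max\{1,\ell v\}$, \eqref{eq:shift} and \eqref{eq:K} give
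\[
k\beta^2u(t)\le Ck/m(\ell)\le\ell/m(\ell)\le X^{d/(2\ell)}.
\]
If $X=1$, Lemma \ref{lem:second} applies with $M=2$.

Let $X>1$, so that $\rho<1$. In both models $A_\zeta\subset B(r\zeta,\rho)$. Hence $A_\zeta\cap A_{\zeta'}$ is empty or lies in a ball of radius $\rho'=(\rho^2-r^2|\zeta-\zeta'|^2/4)^{1/2}$. Such a ball meets $W$ in a set of measure at most $\mu(D_{\rho'})$. Since $r^2/\rho^2\ge v$, Lemma \ref{lem:caps}(c) gives
\[
\mu(A_\zeta\cap A_{\zeta'})\le u(t)\exp(-dv|\zeta-\zeta'|^2/8).
\]
Therefore $k\beta^2\mu(A_\zeta\cap A_{\zeta'})\le1$, unless
\[
\ip\zeta{\zeta'}>h:=1-\frac{2\log X}X\ge1-\frac2e.
\]
By Lemma \ref{lem:caps}(a), this event has probability at most $(1-h^2)^{d/4}$. That is at most $X^{-cd}$, because $1-h^2\le\min\{1-(1-2/e)^2,\,4(\log X)/X\}$. For small $\varepsilon$ we conclude that
\[
\E\big(1+k\beta^2\mu(A_\zeta\cap A_{\zeta'})\big)^k\le2^k\big(1+X^{-cd+\varepsilon d/2}\big)\le4^k.
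\]
Lemma \ref{lem:second} gives $\E\omega\ge ck\ge cK_1$.

\medskip

\emph{Proof of $\E\omega\ge cK_0$.} Put $k=\lfloor\varepsilon K_0\rfloor$ and $A=D_1\setminus D_{1/2}$, so that $\mu(A)\ge n/4$. Two points of $A$ are adjacent if their directions have inner product at least $4\tau_+$. Choose the radii independently, as for a uniform point of $A$. Choose each direction uniformly among those having inner product at least $4\tau_+$ with all earlier ones.

Let $G$ be a standard Gaussian vector in $\RR^d$. By Slepian's inequality, the set of admissible directions always has measure at least
\[
\PP(G_1\ge8\tau_+\sqrt d)^k-\PP(|G|>2\sqrt d)\ge e^{-Ck(1+d\tau_+^2)}-e^{-d/2}\ge\tfrac13n^{-1/4}.
\]
Here $\varepsilon$ is so small that $Ck(1+d\tau_+^2)\le\min\{\log n,d\}/4$. With $\beta=3n^{1/4}/\mu(A)$ we have $k\beta^2\mu(A)\le36kn^{-1/2}\le C$. Lemma \ref{lem:second} with $A_\zeta=A$ gives $\E\omega\ge ck$. This completes the proof of Theorem \ref{thm:main}.\qed

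\section{Proofs of Theorems \ref{thm:sphere} and \ref{thm:ball}}\label{sec:cor}

Suppose that $u(t_0)\Psi(t_0)\ge1$. Then there is a unique $t_*\in[t_0,1)$ with $u(t_*)\Psi(t_*)=1$. In this section we write
\[
u_*=u(t_*),\qquad s=s(t_*),\qquad k_*=\frac{u_*}s=\frac1{s\Psi(t_*)}\ge1.
\]
By Lemma \ref{lem:caps}(a),
\begin{equation}\label{eq:kstar}
k_*/s\ge cd\,\Psi(t_*)^{-1/2}\ge cs^2d^2\ge cd.
\end{equation}

\begin{lemma}\label{lem:typ}
Assume that $s>1/20$ or $t_*\ge t_0+d^{-1/2}$, and that $d\log(2+v\sqrt d)\le C_6k_*/s$. Then $K_1\asymp k_*$, with constants depending only on $C_6$.
\end{lemma}

\begin{proof}
If $s>1/20$, the choice $t=t_*$ gives $m(\varepsilon k_*)\ge u_*e^{-20\varepsilon}$. Otherwise the choice $t=t_*-1/(sd)\ge t_0$ and Lemma \ref{lem:caps}(d) give $m(\varepsilon k_*)\ge u_*e^{(1/3-C\varepsilon)/s}$. In both cases $m(\varepsilon k_*)\ge\varepsilon k_*$ for small $\varepsilon$. Hence $K_1\ge\varepsilon k_*$.

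Conversely, $m(Mk_*)\le Cu_*e^{-1/s}$ for large $M$. Indeed, for $t\le t_*$ we have $u(t)\le Cu_*e^{d(t_*-t)}$ and, by Lemma \ref{lem:caps}(b), $Mk_*\Psi(t)\ge1/s+d(t_*-t)$. For $t\ge t_*$ the bound is trivial if $s>1/20$. If $s\le1/20$, Lemma \ref{lem:caps}(d) gives $Mk_*\Psi(t)\ge1/s$ up to $t=t_*+9/(sd)$, and $u(t)\le u_*e^{-3/s}$ beyond that point.

Thus, for $k=yk_*$ with $y\ge M$, we have $k\log(k/m(k))\ge yk_*/s$. Since $k_*\le\sqrt d/\Psi(t_*)$, the assumption and \eqref{eq:kstar} give
\[
d\log_+(kv)\le d\Big(\log y+\log(2+v\sqrt d)+\log\frac1{\Psi(t_*)}\Big)\le C(1+\log y)\frac{k_*}s.
\]
So \eqref{eq:K} fails for all $y$ beyond a constant.
\end{proof}

\begin{lemma}\label{lem:explicit}
Let $a\ge2$, $t_a=1-2/a$ and $P=P(\rho(t_*))$. Then, with absolute constants,
\begin{gather}
t_*=t_a+O\Big(\frac{\log(ad)}{ad}\Big),\qquad\Big(\frac{1+t_a}{1+t_*}\Big)^{d/2}=(Ps\sqrt d)^{\frac1{a-1}}e^{O(a^{-1/2})},\label{eq:tstar}\\
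k_*\asymp P^{-\frac{a-2}{a-1}}\,d^{\frac1{2(a-1)}}\Big(\frac{a^2}{4(a-1)}\Big)^{d/2}.\label{eq:closed}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:caps}(c), $u_*\asymp P^{-1}(a/(2+2t_*))^{d/2}$. Define $h$ by $1-t_*=\frac2ae^{2h/d}$. The equation $u_*\Psi(t_*)=1$ and Lemma \ref{lem:caps}(a) give $e^h\asymp Ps\sqrt d\sqrt{1-t_*}$, that is,
\[
(1-1/d)h=\log(Ps\sqrt d)-\tfrac12\log a+O(1).
\]
Since $1\le Ps\sqrt d\le Cd$, it follows that $h/d\le C$, $|h|\le C\log(ad)$ and $h=\log(Ps\sqrt d)+O(\log a)$. This gives the first part of \eqref{eq:tstar}. Next,
\[
\frac{1+t_*}{1+t_a}=1-\frac{e^{2h/d}-1}{a-1}\in[\tfrac12,2],\qquad\text{so}\qquad\frac d2\log\frac{1+t_a}{1+t_*}=\frac h{a-1}+O\Big(\frac{h^2}{ad}\Big).
\]
This gives the second part. As $a/(2+2t_a)=a^2/(4a-4)$, we obtain \eqref{eq:closed} with the additional factor $s^{-(a-2)/(a-1)}$. That factor is of order one, because $0\le\frac{a-2}{a-1}\le2t_a\le Cs$ and $s\le2$.
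\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
Constants may now depend on $p$. Lemma \ref{lem:caps}(a) in dimension $d+1$ gives $|\tau|\le\min\{C/\sqrt d,1-c\}$. Consequently
\[
v\le C/\sqrt d,\qquad\Psi(t_0)\ge c,\qquad u(t_0)\ge ne^{-C\sqrt d},\qquad u(1)\asymp d^{-1/2}(a/4)^{d/2}.
\]
The last estimate shows that the two expressions in (a) have the same order. Fix a small $\varepsilon_1=\varepsilon_1(p)>0$.

\emph{Step 1: $d\ge\varepsilon_1\log^2n$.} Here $K_0\asymp\log n$. Put $t_1=t_0+4/\sqrt{\varepsilon_1d}$. For $t\in[t_1,1]$, Lemma \ref{lem:caps}(c) gives $u(t)\le u(t_0)/n$. For $t\le t_1$ we have $\Psi(t)\ge c$. So for $k\ge C\log n$,
\[
m(k)\le u(t_0)/n\le(1+v)^{-d/2}.
\]
As $(1+v)^k\ge\max\{1,kv\}$, condition \eqref{eq:K} fails for these $k$. Hence $\E\omega\asymp\log n$, which proves (b). If in addition $d\le\log^2n$, then $a=2+O(d^{-1/2})$ and $\Omega\asymp\sqrt d\asymp\log n$. So (a) holds in this range.

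\emph{Step 2: $d<\varepsilon_1\log^2n$.} For small $\varepsilon_1$ and large $n$, the point $t_*$ exists and $\log(a/2)\ge(\log n)/d$. In particular $d(a-2)\ge2\log n$ and $t_a\ge c\min\{1,(\log n)/d\}$. By \eqref{eq:tstar}, $t_*/t_a\to1$ uniformly as $n\to\infty$.

If $s\le1/20$, it follows that $t_*\ge(\log n)/(4d)\ge2|\tau|+d^{-1/2}$. Together with \eqref{eq:kstar}, this verifies the assumptions of Lemma \ref{lem:typ}. Moreover $K_0\le\min\{\log n,d\}\le Csd\le Ck_*$. Thus $\E\omega\asymp k_*$.

We have $1-\rho(t_*)^2=(t_*+\tau)/(1+t_*)$, which is at least $s/4$ if $t_*\ge2|\tau|+d^{-1/2}$. If this condition fails, then $1/20<s\le C/\sqrt d$ and $d$ is bounded. In either case $c\sqrt{sd}\le P\le2\sqrt d$. Since $\frac{a-2}{a-1}\le Cs$, we may replace $P$ by $\sqrt d$ in \eqref{eq:closed}. This proves (a).

\emph{Step 3: $d=o(\log n)$.} Now $a\to\infty$ and $t_*\to1$. In a fixed neighbourhood of $t=1$ we have $\rho(t)\le1-c$. By \eqref{eq:Psi} in dimension $d+1$, the function $\log(u(t)(1+t)^{d/2})$ is Lipschitz there, uniformly in $d$. Since $Ps\asymp\sqrt d$, \eqref{eq:tstar} gives
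\[
u_*\sim u(1)\Big(\frac2{1+t_*}\Big)^{d/2}\sim\Omega.
\]
As $\Omega\to\infty$, by \eqref{eq:conc} it remains to show that $\E\omega\sim u_*$.

Fix a small $\varepsilon>0$, and put $t_\pm=t_*\mp\varepsilon/d$ and $u_\pm=u(t_\pm)=(1+O(\varepsilon))u_*$. The monotonicity in Lemma \ref{lem:caps}(a) gives
\[
\frac{\Psi(t_-)}{\Psi(t_*)}\le\Big(1-\frac{c\varepsilon}{d(1-t_*)}\Big)_+^{d/4}\to0,\qquad
\frac{\Psi(t_+)}{\Psi(t_*)}\ge\Big(1+\frac{c\varepsilon}{d(1-t_*)}\Big)^{d/4}\to\infty.
\]
Delete one point of each non-adjacent pair in $\eta\cap D_{\rho(t_-)}$. By \eqref{eq:near},
\[
\E\omega\ge u_--u_-^2\Psi(t_-)\ge(1-C\varepsilon-o(1))u_*.
\]
For the upper bound, note that $u_+\le(1-c)n/2$. Also $u(t_0)/u_+\ge e^{cd}$, so that $n/u_+\le(u(t_0)/u_+)^C$. Use \eqref{eq:q} for $w\le C_0u_+$ and Lemma \ref{lem:q} for larger $w$. With $R=u_+\Psi(t_+)\to\infty$, we obtain a constant $c_\varepsilon>0$ such that
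\[
wq(w)\ge g(w):=c_\varepsilon R\,(w/u_+)^{1+c}\,\one\{w\ge(1+\varepsilon)u_+\},\qquad 0<w\le n.
\]
For this $g$ and $z=\varepsilon$, the exponent in \eqref{eq:gen} satisfies $F(n)\le\varepsilon(1+\varepsilon)u_++o(u_+)$. Counting the subsets of a largest clique shows that
\[
\E(1+\varepsilon)^\omega\le\sum_{k\ge0}\varepsilon^kN_k(W)\le e^{F(n)}.
\]
By Jensen's inequality, $\E\omega\le F(n)/\log(1+\varepsilon)\le(1+C\varepsilon+o(1))u_*$. Letting $\varepsilon\to0$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Constants may now depend on $a$. We have $t_0=0$, $v=2d^2-1$, $K_0\le C$ and $u(t)=(a/(2+2t))^{d/2}$. Condition \eqref{eq:K} reads
\begin{equation}\label{eq:Kball}
k\log(k/m(k))\le\tfrac d2\log(kv).
\end{equation}

If $a<2$, then $(a/2)^{d/2}e^{-k/2}\le m(k)\le(a/2)^{d/2}$. Hence \eqref{eq:Kball} holds for $k=c\log d$ and fails for all $k\ge C\log d$.

If $a>2$, then $t_*$ exists for large $d$. By Lemma \ref{lem:explicit}, $t_*\to1-2/a$ and $k_*$ grows exponentially. So Lemma \ref{lem:typ} applies, and \eqref{eq:closed} with $P=1$ is the stated formula.

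Finally let $a=2$. As $m(k)\le1$, condition \eqref{eq:Kball} fails for $k>d^{3/2}$. Let $k=y\sqrt d$ with $3\le y\le d$. We claim that
\[
\log\frac1{m(k)}=\min_{0\le t\le1}\Big(\frac d2\log(1+t)+k\Psi(t)\Big)\asymp\sqrt{d\log y}.
\]
For the upper bound take $t=2\sqrt{(\log y)/d}$, so that $\Psi(t)\le1/y$. For the lower bound, the first summand suffices if $t\ge\frac12\sqrt{(\log y)/d}$. For smaller $t$, Lemma \ref{lem:caps}(a) gives $\Psi(t)\ge cy^{-1/2}$, and the second summand suffices.

The two sides of \eqref{eq:Kball} are therefore of order $dy\sqrt{\log y}$ and $d\log d$. It follows that $K_1\asymp\sqrt d\log d/\sqrt{\log\log d}$, and Theorem \ref{thm:main} completes the proof.
\end{proof}

\end{document}
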